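# The Optimal Error Constant of Distributed Estimation with One-Bit Linearly Encoded Communication over a Markovian Switching Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo, Zhao and Zhang (2024) obtain a mean-square error of order $1/k$ when each sensor sends one noisy bit about a linear projection of its own estimate. This paper keeps that communication rule and determines the best constant in front of $1/k$ on a benchmark network, over all algorithms with common randomness. The benchmark is a directed ring of $m$ sensors whose links switch together, with thresholds at the noise medians. One sensor observes the $n$-dimensional parameter, with regressors scaled to keep the centralized constant bounded. With $\ell=\ln m/\ln\ln m$ and $m\to\infty$, the optimal constant has order $n+\ell$. If $n\to\infty$ or the prior set shrinks, it is asymptotic to

$$
\frac{2n+4\ell}{p^*J}\quad(n\le 2\ell),\qquad \frac{(\sqrt n+\sqrt{2\ell})^2}{p^*J}\quad(n\ge 2\ell).
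$$

Here $J$ is the Fisher information of a transmitted bit, and $p^*$ is the largest one-step probability that the links are present. The lower bound covers nonlinear algorithms with unlimited memory. The matching algorithm needs no persistent excitation of the encoding rule. On the scalar non-switching ring, the original algorithm with step size $1/k$ has a constant of order at least $m^{3/2}$, for all gains that give its stated rate.

## 1 Introduction

### 1.1 Background and Motivations

Sensors in a wireless network often measure and communicate at very low resolution. Wang et al. (2024) study the extreme case of one bit per measurement and one bit per link use. Sensor $j$ projects its estimate on a prescribed vector $\psi_k$, and its neighbor learns only whether the noisy projection is below a threshold. Their estimation-fusion type quantized distributed identification (EFTQDI) algorithm has mean-square error $O(1/k)$.

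A centralized estimator has the same order, so only the constant can be improved. Under this rule the estimate has two conflicting roles:

- As an output, it must stay close to the parameter.
- As a channel input, it can carry information only by varying.

The estimation error is therefore also the transmission energy. We ask how small an error can sustain the communication needed to achieve it.

### 1.2 Related literature

The closest work falls into two groups.

**Distributed estimation with imperfect communication.** With exact communication, the centralized covariance is attainable (Kar et al., 2013). One noiseless bit per step also suffices for a single remote estimator if the encoder can be designed freely (Liu et al., 2026). For linear consensus over noisy links, Rajagopal and Wainwright (2008) express the asymptotic covariance through the Laplacian. One-bit projections of estimates are used by Sayin and Kozat (2013), Ke et al. (2024) and Wang et al. (2024), while Gan et al. (2026) compress differences. These works analyze particular recursions. They do not identify the best performance possible when the estimate itself is the input of a noisy link.

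**Relaying over long chains.** Niesen et al. (2007) show that a block length logarithmic in the number of relays is sufficient, and often necessary, to maintain a given rate. Polyanskiy and Wu (2016) show that information dissipates along $m$ Gaussian channels unless the energy per relay is at least of order $\ln m$. For one infinite-bandwidth Gaussian link, Wyner (1967) determines the block error exponent, and Sahai (2006) attains it with a tree code.

The second group concerns given messages and energy budgets on chains without feedback. Here the sensors choose what to send and when, their own error is the budget, and the ring provides feedback. To our knowledge, even the order of the optimal constant was unknown.

### 1.3 Main contribution

All results concern the ring of Section 2 as $m\to\infty$.

- **Problem aspect.** We optimize the error constant over all algorithms, with common randomness, that obey the communication rule of Wang et al. (2024). The ring satisfies their network, regressor and noise assumptions, so our lower bound limits any improvement of their theorem.
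- **Algorithm aspect.** We construct an algorithm that holds its estimate fixed and occasionally perturbs it by a coded burst. It works for every sequence of unit encoding vectors, including a constant one.
- **Result aspect.** The two bounds match in order, uniformly in $n$. Their leading coefficients also match when $n\to\infty$ or the prior set shrinks. In the scalar non-switching case, the constant falls from order at least $m^{3/2}$ for EFTQDI to order $\ln m/\ln\ln m$, and no further.

Section 2 formulates the problem, Section 3 gives the algorithm, and Sections 4 and 5 state and prove the results. Section 6 evaluates the formula and Section 7 concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis and $\Pi_\Omega$ for projection on $\Omega$. Relative entropy, total variation, differential entropy and mutual information are $D$, $\mathrm{TV}$, $h$ and $I(\cdot\,;\cdot)$. Put $T=\ln\ln m$, $\ell=(\ln m)/T$ and

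$$
\mathcal H(x,y)=\min_{0<\rho\le1}(1+\rho)\Big(x+\frac y\rho\Big)=
\begin{cases}2(x+y),&x\le y,\\ (\sqrt x+\sqrt y)^2,&x\ge y.\end{cases}\tag{1}
$$

This function is homogeneous of degree one, and $\mathcal H(x,y)/x$ decreases in $x$. Unless stated otherwise, $o(\cdot)$ refers to $m\to\infty$.

## 2 Problem formulation

### 2.1 Graph Preliminaries

The sensors are $1,\dots,m$, with indices modulo $m$. A Markov chain $\chi_k\in\{0,1\}$ with transition probabilities $p_{uv}$ selects the topology. If $\chi_k=1$, all edges $(i,i+1)$ are present, with a common weight $a_0\in(0,1)$. If $\chi_k=0$, none is. Each sensor observes $\chi_k$ through its incoming link.

Let $(\pi_u)$ be the stationary distribution. Let $p^*=\max_u p_{u1}$, attained at $u^*$.

### 2.2 System Description

At time $k$, sensor $i$ obtains the measurement

$$
s_{k,i}=I_{\{\phi_{k,i}^\top\theta+d_{k,i}\le0\}},
$$

where $\theta\in\Omega\subset\mathbb R^n$ is unknown. If $\chi_k=1$, it also receives

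$$
z_{k,i}=I_{\{\psi_k^\top\theta_{k-1,i-1}+\omega_{k,i}\le0\}}.\tag{2}
$$

This is the rule of Wang et al. (2024) with zero thresholds.

An algorithm $\mathcal A$ is *admissible* if each estimate $\theta_{k,i}\in\Omega$ is a measurable function of the measurements, bits and switching states seen by sensor $i$ up to time $k$, and of a common random element $U$ independent of everything else. Define

$$
c(\mathcal A)=\sup_{\theta\in\operatorname{int}\Omega}\ \limsup_{k\to\infty}\ \frac km\sum_{i=1}^m\mathbb E_\theta\|\theta_{k,i}-\theta\|^2,\qquad c^*=\inf_{\mathcal A}c(\mathcal A).
$$

### 2.3 Assumptions

**Assumption 1.** The chain is irreducible and aperiodic, or $\chi_k\equiv1$. In the latter case $u^*=p^*=\pi_1=1$.

**Assumption 2.** The regressor $\phi_{k,1}$ cycles through $ne_1,\dots,ne_n$, and $\phi_{k,i}=0$ for $i\ge2$. The prior set is $\Omega=[-\varrho/n,\varrho/n]^n$, with $0<\varrho\le1$.

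**Assumption 3.** All noises are mutually independent and independent of the chain. The $d_{k,i}$ and $\omega_{k,i}$ have distribution functions $F$ and $G$, with $F(0)=G(0)=1/2$. Their densities $f$ and $g$ are positive and continuously differentiable.

**Assumption 4.** The $\psi_k$ are known deterministic unit vectors.

The chain, $F$ and $G$ are fixed. The quantities $n$, $\varrho$ and $\{\psi_k\}$ may depend on $m$ in any way.

**Remark 2.1.** Both digraphs are balanced, their union has a spanning tree, and cooperative excitation holds over windows of length $n$. At $\theta=0$, the trace of the centralized Cramér–Rao bound is asymptotic to $1/(4f(0)^2k)$ for all $m$ and $n$. Any growth of $c^*$ is therefore caused by communication.

Channel inputs lie in $\mathbb X=[-\varrho/\sqrt n,\varrho/\sqrt n]$. Let $W_x$ be the Bernoulli law with mean $G(-x)$, and put

$$
J=4g(0)^2,\qquad \underline J=4\min_{\mathbb X}g^2,\qquad \bar J=\sup_{x\ne x'\in\mathbb X}\frac{2D(W_x\|W_{x'})}{(x-x')^2}.
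$$

Taylor's formula gives $\underline J\le J\le\bar J\le\max_{\mathbb X}g^2/\min_{\mathbb X}G(1-G)$. Thus $\underline J$ and $\bar J$ lie between fixed positive constants, and both tend to $J$ if $\varrho/\sqrt n\to0$.

## 3 Algorithm Design

The design balances two costs. If estimates are refreshed whenever time has grown by a factor $b^2$, staleness contributes $O(b^2)$ to the error constant. Each refresh must carry about $n\ln b$ nats across every link with failure probability about $1/m$, and its energy is spread over $2\ln b$ units of logarithmic time. We take $b$ nearly as large as negligible staleness allows.

For $m$ large enough that $b\ge3$, set

$$
b=\lfloor\sqrt\ell/\ln\ell\rfloor,\quad L=b\ln b,\quad R_0=n\ln(14L),\quad \lambda_0=\ln(mL^2),\quad E_0=2\mathcal H(R_0,\lambda_0).
$$

Let $\rho$ attain the minimum in (1) for $(R_0,\lambda_0)$, and put

$$
\kappa=\frac{\sqrt{E_0}}{1+\rho},\qquad \zeta=\frac1\kappa\Big(R_0+\frac{\kappa^2}2+\frac{\lambda_0}{2\rho}\Big).
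$$

*Schedule.* Time $k$ is a *tick* if $\chi_{k-1}=u^*$ and $\chi_k=1$. Let $\nu_k$ count the ticks up to time $k$. Draw a common phase $\upsilon$ uniformly from $[0,1]$, and set $t_r=t_0b^{2(r+\upsilon)}$ for $r\ge1$. The $r$th slot of sensor $i<m$ is the set of tick numbers

$$
\mathcal T_{r,i}=\mathbb Z\cap\big(t_re^{(i-1)/m},\,t_re^{i/m}\big].
$$

*Code.* Put $\sigma_r=(nt_r)^{-1/2}$, so the grids $\sigma_r\mathbb Z^n$ are nested. A *path* is a sequence $a=(w_1,\dots,w_r)$ with $w_q\in\Omega\cap\sigma_q\mathbb Z^n$. Its prefix of length $q$ is $a^q$, and $w_0=0$. Its *level* and its amplitude at sensor $i$ are

$$
\tau(a)=\max\Big\{1,\Big\lceil\frac{\sqrt{t_r}\,\|w_r-w_{r-1}\|}{L}\Big\rceil\Big\},\qquad
\alpha_i(a)=\sqrt{\frac{\tau(a)E_0}{\underline J\,|\mathcal T_{r,i}|}}.
$$

Draw common independent uniform signs $\xi_{a,t}$ for all paths $a$ and tick numbers $t$.

We have $\tau(a)\le1+2\sqrt{t_r}$ and $|\mathcal T_{r,i}|\ge t_r/m-1$. For a fixed network, the largest amplitude $\bar\alpha_r$ over paths of length $r$ is therefore $O(t_r^{-1/4})$. Choose $t_0\ge2m+n$ so large that always $\bar\alpha_r\le\varrho/n$. Let $\Omega_r$ be the centered cube of half-side $\varrho/n-\bar\alpha_r$.

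**Algorithm 1 (burst-relay algorithm).**

1. **Measurement.** For each coordinate, sensor 1 takes the frequency of ones among its first $\lfloor t_r\rfloor$ measurements that concern this coordinate. It clips the frequency to $[F(-\varrho),F(\varrho)]$ and inverts $\vartheta\mapsto F(-n\vartheta)$. Rounding toward zero on $\sigma_r\mathbb Z^n$ gives $w_{r,1}$.

2. **Estimation.** Let $z^{(t)}$ be the bit received by sensor $i+1$ at tick $t$. After slot $\mathcal T_{r,i}$, it takes $w_{r,i+1}$ to be the last entry of a path $a$ of length $r$ maximizing
$$
S(a)=\sum_{q=1}^r\bigg[\sqrt{\frac{\tau(a^q)}{|\mathcal T_{q,i}|}}\sum_{t\in\mathcal T_{q,i}}\xi_{a^q,t}(1-2z^{(t)})-\zeta\tau(a^q)\bigg].
$$

3. **Output.** At time $k$, put $t=\nu_k+1$. Let $r\ge1$ be the largest index with $t_re^{(i-1)/m}<t$, and let $a=(w_{1,i},\dots,w_{r,i})$. Sensor $i$ outputs
$$
\theta_{k,i}=\begin{cases}\Pi_{\Omega_r}(w_{r,i})+\alpha_i(a)\,\xi_{a,t}\,\psi_{k+1},& i<m,\ t\in\mathcal T_{r,i},\ \chi_k=u^*,\\ w_{r,i},&\text{otherwise.}\end{cases}
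$$
If there is no such $r$, it outputs $0$.

The outputs are causal and lie in $\Omega$, so the algorithm is admissible.

**Remark 3.1.** Step 1 is the empirical-measure estimator of Wang et al. (2003). Signaling through a costly output goes back to Witsenhausen (1968). Indexing signals by the whole history follows Sahai (2006). The levels are added here so that a relay can pass on a large correction after a decoding error.

## 4 Main results

### 4.1 Notation

A *word* is a finite sequence $x=(x_k)$ in $\mathbb X$, and $W_x=\prod_kW_{x_k}$. Define the energy norm by $\|x\|_*^2=\frac{\bar J}2\sum_kx_k^2$, so that

$$
D(W_x\|W_{x'})\le\|x-x'\|_*^2.\tag{3}
$$

An *$(M,E,\lambda)$-code* consists of words $x^0,x^1,\dots,x^M$ of a common length and disjoint output sets $A_1,\dots,A_M$ such that

$$
\|x^l-x^0\|_*^2\le E,\qquad W_{x^l}(A_l^c)\le e^{-\lambda},\qquad 1\le l\le M.
$$

### 4.2 Convergence properties

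The first two lemmas concern a single link.

**Lemma 4.1.** Under Assumption 3, consider any sequence of $(M,E,\lambda)$-codes with $\lambda\to\infty$.

(i) If $M\ge2$, then $E\ge(1-o(1))\lambda$.

(ii) If $M\to\infty$ and $\ln M=O(\lambda)$, then $E\ge(1-o(1))\mathcal H(\ln M,\lambda)$.

**Remark 4.1.** This is Wyner's (1967) exponent, adapted to the link (2). We prove it by the methods of Shannon et al. (1967). The main work for the lower bound is to extract such codes from an arbitrary estimator.

**Lemma 4.2.** Under Assumptions 1–4, run Algorithm 1. Condition on the switching sequence, the phase, all measurements, and the signs and noises in the slots of sensors $1,\dots,i-1$. Then, uniformly in the conditioning, $r$ and $i<m$,

$$
\mathbb E\big(\sqrt{t_r}\,\|w_{r,i+1}-w_{r,i}\|\big)^p=O(1/m),\qquad p=1,2.
$$

The next two theorems hold uniformly in $n$, $\varrho$ and $\{\psi_k\}$.

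**Theorem 4.1.** Under Assumptions 1–4,

$$
c^*\ge(1-o(1))\frac{\mathcal H(n,2\ell)}{p^*\bar J}.
$$

**Theorem 4.2.** Under Assumptions 1–4, Algorithm 1 satisfies, for every sensor $i$ and every $\theta\in\operatorname{int}\Omega$,

$$
\limsup_{k\to\infty}k\,\mathbb E_\theta\|\theta_{k,i}-\theta\|^2\le(1+o(1))\frac{\mathcal H(n,2\ell)}{p^*\underline J}.
$$

Combining them gives the optimal constant.

**Corollary 4.1.** Under Assumptions 1–4, $c^*$ has order $n+\ell$. If also $\varrho/\sqrt n\to0$, then

$$
c^*=\frac{1+o(1)}{p^*J}\times\begin{cases}2n+4\ell,&n\le2\ell,\\(\sqrt n+\sqrt{2\ell})^2,&n\ge2\ell.\end{cases}\tag{4}
$$

**Remark 4.2.** On this network the corollary has three consequences.

- No algorithm using (2) stays within a bounded factor of the centralized Cramér–Rao bound.
- Persistent excitation of the encoding is unnecessary. Even $\psi_k\equiv e_1$ attains (4), because the error in one coordinate can carry all the others.
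- The switching enters through $p^*$, which can be much larger than the stationary link probability $\pi_1$.

For $n=1$, $\psi_k\equiv1$ and $\chi_k\equiv1$, EFTQDI with step size $1/k$ reads

$$
\begin{aligned}
\hat\theta_{k,i}&=\Pi_\Omega\Big\{\hat\theta_{k-1,i}+\tfrac\gamma k\big(G(-\hat\theta_{k-1,i})-z_{k,i}\big)\Big\},\\
\theta_{k,i}&=\Pi_\Omega\Big\{\theta_{k-1,i}+\tfrac\beta k\big[\phi_{k,i}\big(F(-\phi_{k,i}\theta_{k-1,i})-s_{k,i}\big)+a_0(\hat\theta_{k-1,i}-\theta_{k-1,i})\big]\Big\}.
\end{aligned}\tag{5}
$$

**Theorem 4.3.** In this setting, let $\beta,\gamma>0$ be any gains, possibly depending on $m$, for which all estimates in (5) have mean-square error $O(1/k)$ at $\theta=0$. For $m$ above an absolute constant, $c(\mathrm{EFTQDI})\ge m^{3/2}/(60J)$.

**Remark 4.3.** Algorithm 1 shows what is attainable, but it is not a low-cost substitute for (5). It uses common randomness and a growing search. Its error is large during the rare bursts, and the expectation in Theorem 4.2 averages over their random phase.

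## 5 Proofs of the main results

We begin with two auxiliary lemmas.

**Lemma 5.1.** There is a constant $C$ with the following property. Let $x,x'$ be words, $d=\|x-x'\|_*$, and let $A$ be an output set. Then

$$
W_x(A)\ge\tfrac12\ \Longrightarrow\ W_{x'}(A)\ge\tfrac14e^{-d^2-Cd},\tag{6}
$$

$$
W_x(A^c)+W_{x'}(A)\ge\tfrac14e^{-d^2/4-Cd}.\tag{7}
$$

*Proof.* Under $W_x$, the variable $\ln(W_x/W_{x'})$ has mean at most $d^2$. Its variance is $O(d^2)$, because $\ln G$ and $\ln(1-G)$ are Lipschitz on $[-1,1]$. By Chebyshev's inequality it exceeds $d^2+Cd$ with probability at most $1/4$, which gives (6). Under the midpoint word, $A$ or $A^c$ has probability at least $1/2$, so (6) gives (7). ∎

**Lemma 5.2.** Let $k\ge n$. Let $\theta$ be uniform on a set $B\subset\Omega$ with $\operatorname{vol}B\ge(1-1/m)\operatorname{vol}\Omega$, at distance at least $(nk)^{-1/2}$ from $\partial\Omega$. Let $V$ be conditionally independent of $\theta$ given $s_{1,1},\dots,s_{k,1}$, through a fixed kernel. Then the posterior density given $V$ is at most $(C_1nk)^{n/2}A_V$, where $C_1$ depends only on $F$, $A_V\ge1$ and $\mathbb E\ln A_V\le2/m$.

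*Proof.* The log-likelihood $\mathcal L$ of these measurements has a diagonal Hessian with entries $O(nk)$. For $\vartheta\in B$, Jensen's inequality on the cube of half-side $(nk)^{-1/2}$ centered at $\vartheta$ gives

$$
\int_\Omega e^{\mathcal L}\ge(nk)^{-n/2}e^{\mathcal L(\vartheta)-O(n)}.
$$

Under the uniform prior on $\Omega$, the posterior density on $B$ is thus at most $(C_1nk)^{n/2}$. The posterior given $V$ is a mixture of these posteriors and obeys the same bound. Restricting the prior to $B$ multiplies it by $A_V=1/\mathbb P_\Omega(\theta\in B\mid V)$. Finally $\mathbb EA_V\le\operatorname{vol}\Omega/\operatorname{vol}B$, and Jensen's inequality finishes the proof. ∎

### 5.1 Proof of Lemma 4.1

We may assume $E=O(\lambda)$, so the terms $Cd$ in Lemma 5.1 are $o(\lambda)$. Part (i) follows from (7) and $\|x^1-x^2\|_*^2\le4E$.

For (ii), pass to a subsequence with $E/\lambda\to u$ and $(\ln M)/\lambda\to r$. We must show $u\ge\mathcal H(r,1)$.

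Among $K$ words within energy $E'=O(\lambda)$ of a common word, the average pairwise squared distance is at most $2E'K/(K-1)$. If $K\to\infty$, then (7) gives, for any disjoint decoding sets,

$$
\text{some word among the $K$ has error probability at least }e^{-E'/2-o(\lambda)}.\tag{8}
$$

*Case $r=0$.* Applying (8) with $K=M$ gives $u\ge2$.

*Case $r\ge1$.* Some $l$ has $W_{x^0}(A_l)\le1/M$. On the segment from $x^0$ to $x^l$, choose $x$ with $W_x(A_l)=1/2$. Applying (6) to $A_l$ and to $A_l^c$ gives

$$
\|x-x^0\|_*^2\ge\ln M-o(\lambda),\qquad \|x-x^l\|_*^2\ge\lambda-o(\lambda).
$$

Hence $\sqrt u\ge\sqrt r+1$.

*Case $0<r<1$.* Suppose $u<2(1+r)$. Choose $u_1\in(0,4r)$ and $u_2\in(0,2(1-r))$ with $u_1+u_2>u$. Assign each position independently to part 1 with probability $u_1/(u_1+u_2)$, and otherwise to part 2.

Each letter has bounded energy. By Chebyshev's inequality, the two parts of $x^l-x^0$ have energies at most $u_1\lambda$ and $u_2\lambda$ with probability $1-o(1)$. Fix a split for which this holds for at least $M/2$ words, and discard the others.

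Let $P_l$ be the law of the part-1 output under $x^l$. By (7), $\sum_y\min\{P_0(y),P_l(y)\}\ge e^{-u_1\lambda/4-o(\lambda)}$. Given any part-1 output $y$, (8) shows that all but at most $\lceil\lambda\rceil$ words have conditional error probability at least $e^{-u_2\lambda/2-o(\lambda)}$. Summing with weights $\min\{P_0(y),P_l(y)\}$ yields

$$
Me^{-\lambda}\ge e^{-u_2\lambda/2-o(\lambda)}\Big(\frac M2e^{-u_1\lambda/4-o(\lambda)}-\lceil\lambda\rceil\Big).
$$

The bracket eventually exceeds 1, since $r>u_1/4$. Thus $u_2\ge2(1-r)$, a contradiction. ∎

### 5.2 Proof of Lemma 4.2

Sensor 1 ignores its received bits, so the conditioning fixes the transmitted path $a_*=(w_{1,i},\dots,w_{r,i})$.

Fix $j\le r$, and let $\Lambda$ be the sum of the levels of the last $j$ prefixes of $a_*$. Consider the paths that first differ from $a_*$ at entry $r-j+1$ and whose last $j$ levels sum to $\Lambda'$. Both sums are at least $j$.

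An increment of level $\tau$, measured in grid units, is an integer vector of norm at most $\tau L\sqrt n$. A volume comparison bounds the number of these by $(7\tau L)^n\le(7L)^{n\tau}$. There are at most $2^{\Lambda'}$ sequences of levels, and hence at most $e^{R_0\Lambda'}$ such paths.

Let $Z(a)$ be the sum of the last $j$ correlation terms in $S(a)$, without penalties. For these false paths, the signs involved are independent of the received bits and the true signs. Conditionally on the latter, $\mathbb Ee^{\kappa Z(a)}\le e^{\kappa^2\Lambda'/2}$.

For the true path, the products $\xi(1-2z)$ are independent signs. With channel input $x+\alpha\xi$, such a product has mean

$$
G(-x+\alpha)-G(-x-\alpha)\ge\alpha\sqrt{\underline J}.
$$

Hence $\mathbb EZ(a_*)\ge\Lambda\sqrt{E_0}$, and Hoeffding's lemma gives

$$
\mathbb Ee^{-\rho\kappa Z(a_*)}\le\exp\big\{\Lambda(\rho^2\kappa^2/2-\rho\kappa\sqrt{E_0})\big\}.
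$$

Following Gallager (1968), bound the indicator that one of these false paths is selected by $\big(\sum_ae^{\kappa(S(a)-S(a_*))}\big)^\rho$. By conditional Jensen, the probability of that event is at most

$$
\exp\Big\{\rho\Lambda'\Big(R_0+\frac{\kappa^2}2-\kappa\zeta\Big)+\Lambda\Big(\frac{\rho^2\kappa^2}2-\rho\kappa\sqrt{E_0}+\rho\kappa\zeta\Big)\Big\}=e^{-\lambda_0(\Lambda+\Lambda')/2}.
$$

The equality uses the definition of $\zeta$ and $(1+\rho)\kappa^2/2=R_0+\lambda_0/\rho$.

On that event, $\sqrt{t_r}\,\|w_{r,i+1}-w_{r,i}\|\le Lb^{j-1}(\Lambda+\Lambda')$. Since $b^2e^{-\lambda_0}\to0$, the $p$th moment is at most

$$
\sum_{j\ge1}\sum_{s\ge2j}(Lb^{j-1}s)^pe^{-\lambda_0s/2}=O(L^pe^{-\lambda_0})=O(1/m).\qquad∎
$$

### 5.3 Proof of Theorem 4.1

Suppose the theorem fails. Then for some $\eta\in(0,1)$, along a sequence $m\to\infty$, there are algorithms with

$$
c(\mathcal A)<c:=(1-\eta)\frac{\mathcal H(n,2\ell)}{p^*\bar J}.
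$$

After passing to a subsequence, either $n/\ell\to\infty$ or $n=O(\ell)$. We compare the information that a sensor must gain when time doubles with the information that its neighbor can supply.

**Part I: Required information and available energy.**

Let $B_K$ be the set of parameters at distance at least $1/K$ from $\partial\Omega$ whose sensor-averaged mean-square error is at most $c/k$ for all $k\ge K$. These sets increase to $\operatorname{int}\Omega$. Fix $K$ with $\operatorname{vol}B_K\ge(1-1/m)\operatorname{vol}\Omega$, and let $\theta$ be uniform on $B_K$.

Take an integer $k_0\ge K^2+m+n$. Put $k_j=2^jk_0$ for $j\le Q:=n+\lceil\ln m\rceil$, and call $(k_{j-1},k_j]$ window $j$.

The measurements of sensors $i\ge2$ are pure noise, and we absorb them into $U$. Let $H$ consist of $U$, the entire switching sequence, and all measurements and bits up to time $k_0$. For $i\ge2$, let the *view* $V_i^j$ consist of $H$ and the bits received by sensor $i$ in $(k_0,k_j]$. It determines that sensor's estimates up to time $k_j$. Put $h_i^j=h(\theta\mid V_i^j)$.

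Some sensor has error at most $c/k_0$ at time $k_0$. Lemma 5.2 and the Gaussian maximum-entropy bound therefore give

$$
-\frac n2\ln(C_1nk_j)-1\le h_i^j\le h(\theta\mid H)\le\frac n2\ln\frac{2\pi ec}{nk_0}.\tag{9}
$$

Write $\langle\cdot\rangle$ for the average over links $(i,i+1)$ with $2\le i\le m-1$ and over windows $1\le j\le Q$. By the maximum-entropy bound and concavity, the average of $h_{i+1}^Q$ is at most $\frac n2\ln\frac{4\pi ec}{nk_Q}$. Since $\ln c=o(Q)$, telescoping and (9) give

$$
\big\langle h_{i+1}^{j-1}-h_{i+1}^j\big\rangle\ge(1-o(1))\frac{n\ln2}2.\tag{10}
$$

For given $(i,j)$, let $x$ be the word $(\psi_k^\top\theta_{k-1,i})$ over the times in window $j$ with $\chi_k=1$. Let $x^\vartheta=(\psi_k^\top\vartheta)$ over the same times. Given $\theta$ and the past, $\chi_k=1$ has probability at most $p^*$. Hence

$$
\big\langle\mathbb E\|x-x^\theta\|_*^2\big\rangle\le(1+o(1))\frac{p^*\bar Jc\ln2}{2}=(1-\eta+o(1))\frac{\mathcal H(n,2\ell)\ln2}2.\tag{11}
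$$

The center $x^\theta$ is unknown to the receiver, so we quantize it. Put $\theta^-=\theta_{k_{j-1},i+1}$ and $\sigma^2=c\sqrt T/(nk_{j-1})$. Then

$$
\big\langle\mathbb E\|\theta-\theta^-\|^2/\sigma^2\big\rangle=O(n/\sqrt T).\tag{12}
$$

Use an orthonormal eigenbasis of $\sum_{k_{j-1}<k\le k_j}\psi_k\psi_k^\top$, a matrix of trace $k_{j-1}$. In this basis, let $N(\vartheta)\in\mathbb Z^n$ be the rounding of $(\vartheta-\theta^-)/\sigma$. Let $x_N$ be $x^{\theta^-+\sigma N}$ with its letters clipped to $\mathbb X$. For $\vartheta\in\Omega$,

$$
\|x^\vartheta-x_{N(\vartheta)}\|_*^2\le\bar Jk_{j-1}\sigma^2/8=O(c\sqrt T/n).\tag{13}
$$

Define a distribution on $\mathbb Z^n$ by $\mathsf p(N)\propto\exp(-T^{1/4}\|N\|^2)$. Its normalizing constant is $e^{o(n)}$, and $\|N(\vartheta)\|\le2\|\vartheta-\theta^-\|/\sigma$. By (12),

$$
\big\langle-\mathbb E\ln\mathsf p(N(\theta))\big\rangle=o(n).\tag{14}
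$$

**Part II: The case $n/\ell\to\infty$.**

Take $N=N(\theta)$. Conditioning on $N$ costs at most its entropy. Applying the chain rule to the bits of window $j$, and then convexity and (3), gives

$$
h_{i+1}^{j-1}-h_{i+1}^j\le-\mathbb E\ln\mathsf p(N)+\mathbb E\|x-x_N\|_*^2.
$$

Here $\mathcal H(n,2\ell)=(1+o(1))n$, and the bound in (13) is $O(\sqrt T)=o(n)$. By (11), (14) and Minkowski's inequality, the right side has average at most $(1-\eta+o(1))\frac{n\ln2}{2}$. This contradicts (10).

**Part III: The case $n=O(\ell)$.**

Now $c=O(\ell)$ and $Q=O(\ln m)$. Put

$$
\epsilon=(\ln m)^{-2},\qquad\lambda=\ln m-7T,\qquad R=nT/2=O(\lambda).
$$

*Step 1: Feedback has little effect on a typical link.* Fix $j$. Let $X_i$ and $Y_i$ be the word sent and the bits received by sensor $i$ during all of $(k_0,k_j]$. Let $X^\theta$ be the word $(\psi_k^\top\theta)$ over the same active times.

Given $H$, $\theta$ and all measurements, $X_i$ is a causal function of $Y_i$. The bits then have joint law

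$$
\prod_{i=1}^mW_{X_i(y_i)}(y_{i+1}).
$$

Choose a sensor $i^*$ with $\mathbb E\|X_{i^*}-X^\theta\|_*^2=O(cQ)$, and replace its factor by $W_{X^\theta}(y_{i^*+1})$. The result is the law of a Markov chain that starts at $Y_{i^*+1}$ and goes once around the ring. Applying (3) letter by letter, the expected relative entropy of the true law with respect to it is $O(cQ)$.

For $i\ge2$, the word $X_i$ is determined by $V_i^j$. Put $\delta_i=\mathbb E\,D(P_{Y_{i+1}\mid V_i^j}\|W_{X_i})$. The chain rule around the ring and convexity give

$$
\sum_{2\le i<m,\ i\ne i^*}\delta_i=O(cQ)=O(\ln^2m).\tag{15}
$$

*Step 2: Neighboring posteriors almost always agree.* Let $\mu$, $\mu'$ and $\mu^*$ be the posterior densities given $V_i^j$, given $V_{i+1}^j$, and given both. Then

$$
\begin{aligned}
\mathbb ED(\mu^*\|\mu)&=I(\theta;Y_{i+1}\mid V_i^j)\le\delta_i,\\
\mathbb ED(\mu^*\|\mu')&=\mathbb ED(\mu^*\|\mu)+h_{i+1}^j-h_i^j.
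\end{aligned}
$$

Summed over $i\ne i^*$, the entropy differences telescope in at most two runs. By (9) they total $O(nQ)=O(\ln^2m)$. The omitted link adds $O(1/m)$ to any averaged probability. Pinsker's and Markov's inequalities now give

$$
\big\langle\mathbb P(\mathrm{TV}(\mu^*,\mu)>\epsilon/2)+\mathbb P(\mathrm{TV}(\mu^*,\mu')>\epsilon/2)\big\rangle=O\Big(\frac{\ln^6m}m\Big).\tag{16}
$$

Write $v$ for a value of $V_i^j$, $v^-$ for a value of $V_{i+1}^{j-1}$, and $y$ for the receiver's bits in window $j$. Given $H$, these range over finite sets and all values have positive probability. Call $v$ *reliable for* $v^-$ if

$$
W_{x(v)}\big\{y:\mathrm{TV}\big(\mu(v),\mu'(v^-,y)\big)>\epsilon\big\}\le e^{-\lambda}.
$$

Let $\mathbb P'$ keep the law of $V_i^j$ but draw $Y_{i+1}$ from $W_{X_i}$. The functions $\mu$ and $\mu'$ are unchanged. Squared Hellinger distance is at most relative entropy, so every event $A$ determined by the two views satisfies

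$$
\big|\sqrt{\mathbb P(A)}-\sqrt{\mathbb P'(A)}\big|^2\le\delta_i.\tag{17}
$$

By (15)–(17), $\langle\mathbb P'(\mathrm{TV}(\mu,\mu')>\epsilon)\rangle=O((\ln^6m)/m)$. Under $\mathbb P'$, the law of $y$ given $(v,v^-)$ is exactly $W_{x(v)}$. Since $e^\lambda=m/\ln^7m$, Markov's inequality and a second use of (17) give

$$
\big\langle\mathbb P(v\text{ is not reliable for }v^-)\big\rangle=O(1/\ln m).\tag{18}
$$

*Step 3: Reliable views form codes.* Fix $v^-$ and $N\in\mathbb Z^n$. List the reliable views in increasing order of $\|x(v)-x_N\|_*$. Keep a view if its posterior is more than $2\epsilon$ in total variation from those of all views kept earlier. Denote the kept views by $v_{N,1},v_{N,2},\dots$ and their posteriors by $\mu_{N,1},\mu_{N,2},\dots$.

The sets $\{y:\mathrm{TV}(\mu_{N,l},\mu'(v^-,y))\le\epsilon\}$ are disjoint for different $l$. For a reliable $v$, let $M$ be the first index with $\mathrm{TV}(\mu(v),\mu_{N,M})\le2\epsilon$. The view $v_{N,M}$ is listed no later than $v$. Therefore

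$$
x(v_{N,1}),\dots,x(v_{N,M})\ \text{ form an }\big(M,\|x(v)-x_N\|_*^2,\lambda\big)\text{-code.}\tag{19}
$$

*Step 4: These codes bound the information gain.* Let $\varphi$ be the Gaussian density with mean $\theta^-$ and covariance $\sigma^2I_n$. Put $\varpi_1=1-2/T$ and $\varpi_l=1/(3Tl\ln^2l)$ for $l\ge2$. The function

$$
q=\frac{\varphi}{T}+\sum_N\mathsf p(N)\sum_l\varpi_l\,\mu_{N,l}
$$

is determined by $v^-$ and has integral at most one. Hence

$$
h_{i+1}^{j-1}-h_{i+1}^j\le\mathbb E\ln\frac{\mu^*(\theta)}{q(\theta)}.\tag{20}
$$

Let $\bar\theta$ be the mean of $\mu^*$. From now on take $N=N(\bar\theta)$ and $\mathsf E=\|x-x^{\bar\theta}\|_*^2$. Both $x$ and $\theta^-$ are determined by the two views. By conditional Jensen, (11), (12) and hence (14) also hold with $\bar\theta$ in place of $\theta$.

Let $A_V$ be the factor in Lemma 5.2 for the pair of views. Define

$$
\Delta=\ln\frac{\mu^*(\theta)}{q(\theta)}-\Big[\ln A_V+\frac{\|\theta-\theta^-\|^2}{2\sigma^2}-\ln\mathsf p(N)\Big].
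$$

The three terms in the bracket are nonnegative and have averaged expectation $o(n)$. Lemma 5.2 and $q\ge\varphi/T$ show that, for large $m$, always

$$
\Delta\le\frac n2\ln(4\pi C_1c\sqrt T)+\ln T\le R+\ln T.\tag{21}
$$

Let $\mathcal G$ be the event that $v$ is reliable and $\mu^*(\theta)\le(1+\sqrt\epsilon)\mu_{N,M}(\theta)$.

If $v$ is reliable and $\mathrm{TV}(\mu^*,\mu)\le\epsilon/2$, then $\mathrm{TV}(\mu^*,\mu_{N,M})\le3\epsilon$. The set where $\mu^*>(1+\sqrt\epsilon)\mu_{N,M}$ then has $\mu^*$-mass at most $6\sqrt\epsilon$. Given both views, $N$ and $M$ are fixed and $\theta$ has density $\mu^*$. Thus (16) and (18) give $\langle\mathbb P(\mathcal G^c)\rangle=O(1/\ln m)$. By (21), $\mathcal G^c$ contributes at most $o(n)$ to $\langle\mathbb E\Delta\rangle$.

On $\mathcal G$ we have $\Delta\le\sqrt\epsilon-\ln\varpi_M$. By (13), the code in (19) has energy at most $(\sqrt{\mathsf E}+o(\sqrt\lambda))^2$. We claim that, uniformly on $\mathcal G$,

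$$
\Delta\le o(1)+(1+o(1))\frac{R}{\mathcal H(R,\lambda)}\,\mathsf E.\tag{22}
$$

Note that $\mathcal H(R,\lambda)=O(\lambda)$ and $\ln T=o(R)$. There are three cases.

- If $M=1$, then $\Delta\le o(1)$.
- If $2\le M\le T$, then $\Delta\le O(\ln T)=o(R)$, while Lemma 4.1(i) gives $\mathsf E\ge(1-o(1))\lambda$.
- If $M>T$, put $R'=\ln\min\{M,\lceil e^R\rceil\}$. The bound on $-\ln\varpi_M$ when $M\le\lceil e^R\rceil$, and (21) otherwise, give $\Delta\le R'+o(R)$. Lemma 4.1(ii), applied to the first $e^{R'}$ words, gives $\mathsf E\ge(1-o(1))\mathcal H(R',\lambda)$. Now (22) follows from $R'\le R+1$, the monotonicity of $\mathcal H(x,\lambda)/x$, and $\mathcal H(R',\lambda)\ge2\lambda$.

Finally, $R/\mathcal H(R,\lambda)=(1+o(1))\,n/\mathcal H(n,2\ell)$ by homogeneity. Combining (11), (20) and (22),

$$
\big\langle h_{i+1}^{j-1}-h_{i+1}^j\big\rangle\le(1-\eta+o(1))\frac{n\ln2}2.
$$

This contradicts (10). ∎

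### 5.4 Proof of Theorem 4.2

Condition on the switching sequence and the phase. Each frequency in the first step of Algorithm 1 has variance $O(n/t_r)$, and the inverted map has slope of order $n$. Rounding adds squared error at most $1/t_r$. Thus $\mathbb E\|w_{r,1}-\theta\|^2=O(1/t_r)$.

Put $D_i=\sqrt{t_r}\,\|w_{r,i+1}-w_{r,i}\|$. The conditioning in Lemma 4.2 fixes $D_1,\dots,D_{i-1}$. Hence $\mathbb ED_i^2=O(1/m)$ and $\mathbb ED_iD_{i'}=O(1/m^2)$ for $i\ne i'$, which gives $\mathbb E(\sum_iD_i)^2=O(1)$. Therefore, uniformly in all parameters,

$$
\mathbb E\|w_{r,i}-\theta\|^2=O(1/t_r).\tag{23}
$$

Since $t_r=b^2t_{r-1}$, it follows for $r\ge2$ that

$$
\mathbb E\,\tau(w_{1,i},\dots,w_{r,i})\le1+O(b/L)=1+o(1).\tag{24}
$$

Now fix $k$ with $t=\nu_k+1$ sufficiently large, depending on the network and $\theta$. The index $r$ in the output step satisfies $t\le eb^2t_r$. Also $\theta\in\Omega_r$, so projection does not increase the error. By (23), the output without its burst has mean-square error $O(b^2/t)=o(\ell)/t$.

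Over the random phase, $t$ lies in a slot of sensor $i<m$ with probability $1/(2m\ln b)$. That slot has at least $(1-o(1))t/m$ ticks. By (24), the burst has mean square at most

$$
I_{\{\chi_k=u^*\}}\frac{(1+o(1))E_0}{2\underline J\,t\ln b}=I_{\{\chi_k=u^*\}}\frac{(1+o(1))\mathcal H(n,2\ell)}{\underline J\,t}.
$$

Here we used $R_0/\ln b=(1+o(1))n$ and $\lambda_0/\ln b=(2+o(1))\ell$. Minkowski's inequality gives

$$
\mathbb E\big[\|\theta_{k,i}-\theta\|^2\,\big|\,\{\chi_l\}\big]\le\big(I_{\{\chi_k=u^*\}}+o(1)\big)\frac{\mathcal H(n,2\ell)}{\underline J\,(\nu_k+1)}.
$$

For a finite ergodic chain, $\nu_k/k\to\pi_{u^*}p^*$, and fixed deviations have exponentially small probability. Moreover $\mathbb P(\chi_k=u^*)\to\pi_{u^*}$, and all errors are bounded. Taking expectations and letting $k\to\infty$ proves the theorem. ∎

### 5.5 Proof of Theorem 4.3

In this proof $m$ is fixed, $\theta=0$ and limits are in $k$. Stack the $2m$ estimates in $\Theta_k$. For large $k$, projection is inactive when $\Theta_{k-1}$ is near zero. Linearizing (5) therefore gives

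$$
\Theta_k=(I+A/k)\Theta_{k-1}+(M_k+r_k)/k,\qquad\|r_k\|=O(\|\Theta_{k-1}\|^2).
$$

The $M_k$ are bounded martingale differences whose covariance tends to a diagonal matrix $\Sigma$. The matrix $A$ has nonnegative off-diagonal entries.

Put $\kappa_1=\gamma g(0)$ and $\kappa_2=\beta a_0$. For $i\ge2$, the linear drifts of $\hat\theta_i$ and $\theta_i$ are $\kappa_1(\theta_{i-1}-\hat\theta_i)$ and $\kappa_2(\hat\theta_i-\theta_i)$. The entry of $\Sigma$ at $\hat\theta_i$ is $\gamma^2/4=\kappa_1^2/J$.

Fix $s>0$ and iterate from time $\lfloor ke^{-s}\rfloor$. This splits $\sqrt k\,\theta_{k,i}$ into an initial term $\Gamma_0$, a martingale term $\Gamma_1$ and a remainder $\Gamma_2$.

The term $\Gamma_0$ is bounded in $L^2$ and orthogonal to $\Gamma_1$, which is bounded in $L^4$. By the assumed rate, $\Gamma_2$ is bounded in $L^2$ and tends to zero in $L^1$, hence in $L^{4/3}$. Thus $\mathbb E[\sqrt k\,\theta_{k,i}\Gamma_1]-\mathbb E\Gamma_1^2\to0$. Applying Cauchy–Schwarz and letting $s\to\infty$,

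$$
\liminf_{k\to\infty}k\,\mathbb E\theta_{k,i}^2\ge\int_0^\infty e^t\big(e^{At}\Sigma e^{A^\top t}\big)_{\theta_i\theta_i}\,dt.
$$

Let $f_j$ be the density of a sum of $2j$ independent exponential variables, $j$ of rate $\kappa_1$ and $j$ of rate $\kappa_2$. Deleting the coordinates of sensor 1 can only decrease the remaining entries of $e^{At}$. Hence, for $j<i$, the entry from $\hat\theta_{i-j+1}$ to $\theta_i$ is at least $f_j(t)/\kappa_1$.

With $u=1/\kappa_1+1/\kappa_2$, the density $f_j$ has mean $ju$ and variance at most $ju^2$. It has mass at least $3/4$ within $2u\sqrt j$ of its mean. For $j\ge16$, we have $e^t\ge t\ge ju/2$ on that interval, so

$$
\int e^tf_j(t)^2\,dt\ge\frac{ju}2\cdot\frac{(3/4)^2}{4u\sqrt j}=\frac{9\sqrt j}{128}.
$$

Consequently,

$$
c(\mathrm{EFTQDI})\ge\frac9{128Jm}\sum_{i=17}^m\sum_{j=16}^{i-1}\sqrt j .
$$

As $m\to\infty$, the right side is asymptotic to $3m^{3/2}/(160J)$, and $3/160>1/60$. ∎

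## 6 Numerical example

This section evaluates formula (4) and is not a simulation. Let the communication noise be standard Gaussian, so $J=2/\pi$, and let $\varrho/\sqrt n\to0$. The table gives the limit of $c^*/\ell$.

| Switching | $\pi_1$ | $p^*$ | $n/\ell\to0$ | $n/\ell\to2$ | $n/\ell\to8$ |
|---|---|---|---|---|---|
| None | 1 | 1 | 6.3 | 12.6 | 28.3 |
| $p_{01}=p_{11}=0.1$ | 0.1 | 0.1 | 62.8 | 125.7 | 282.7 |
| $p_{01}=0.01,\ p_{11}=0.91$ | 0.1 | 0.91 | 6.9 | 13.8 | 31.1 |

In the last two rows the links are present equally often, yet the constants differ by a factor of $9.1$. A sensor that can predict availability wastes little error on absent links. The error terms in our proofs vanish very slowly, so these limits should not be read as predictions for small networks.

## 7 Conclusion

On a directed ring with one informative sensor, the best error constant permitted by the one-bit linear encoding of Wang et al. (2024) has order $n+\ln m/\ln\ln m$. When the dimension grows or the prior set shrinks, its leading coefficient is given by (4) and does not depend on the unit encoding vectors. The lower bound holds because neighboring posteriors must almost always agree, which forces an accurate estimator to contain reliable channel codes.

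It remains open whether a deterministic recursion of bounded complexity can attain the same order. The optimal constant for two-way links, or for many informative sensors, is also undetermined.

## References

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gan, D., Chen, S., Wang, Y. (2026). Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters. arXiv:2610.39229.

Kar, S., Moura, J. M. F., Poor, H. V. (2013). Distributed linear parameter estimation: Asymptotically efficient adaptive strategies. *SIAM Journal on Control and Optimization*, 51, 2200–2229.

Ke, J., Lu, X., Zhao, Y., Zhang, J.-F. (2024). Signal-comparison-based distributed estimation under decaying average data rate communications. arXiv:2405.18694.

Liu, X., Ke, J., Shao, M., Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

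Niesen, U., Fragouli, C., Tuninetti, D. (2007). On capacity of line networks. *IEEE Transactions on Information Theory*, 53, 4039–4058.

Polyanskiy, Y., Wu, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Transactions on Information Theory*, 62, 35–55.

Rajagopal, R., Wainwright, M. J. (2008). Network-based consensus averaging with general noisy channels. arXiv:0805.0438.

Sahai, A. (2006). Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal optimal code. arXiv:cs/0610151.

Sayin, M. O., Kozat, S. S. (2013). Single bit and reduced dimension diffusion strategies over distributed networks. *IEEE Signal Processing Letters*, 20, 976–979.

Shannon, C. E., Gallager, R. G., Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I and II. *Information and Control*, 10, 65–103 and 522–552.

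Wang, L. Y., Zhang, J.-F., Yin, G. (2003). System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48, 1892–1907.

Wang, Y., Guo, J., Zhao, Y., Zhang, J.-F. (2024). Distributed estimation with quantized measurements and communication over Markovian switching topologies. arXiv:2412.10979.

Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6, 131–147.

Wyner, A. D. (1967). On the probability of error for communication in white Gaussian noise. *IEEE Transactions on Information Theory*, 13, 86–90.
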